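# The MSE Gap of Learned Parameter-Sharing Is a Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance can be learned from data by choosing, on a validation set, which parameters of a model to tie. For a Gaussian mean in dimension $K$, Yeh et al. (2022) bound the mean squared error (MSE) gap between the chosen scheme and the oracle scheme. However, their bound always exceeds four times the MSE of using no sharing. We determine the leading term of this gap. Suppose that the training fraction $r$ tends to zero and the true scheme has rank $o(rK)$. Then the gap, divided by the no-sharing MSE, equals $B+o(1)$, where $B<1$ is the Bayes risk of a scalar problem defined by the true mean. This follows from a two-sided finite-sample bound that holds at every confidence level and needs no separation between the true values. We also show that neither condition on $r$ can be dropped, and we find the smallest gap that any permutation-equivariant selection rule can attain.

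## 1 INTRODUCTION

Tying parameters makes a model equivariant to a group of permutations (Ravanbakhsh et al., 2017). When the group is unknown, Yeh et al. (2022) propose to learn the ties with a bi-level program. It fits every sharing scheme on a training set and keeps the one with the smallest validation loss. Their main theorem bounds the resulting MSE gap for $n$ Gaussian vectors with covariance $\sigma^2I_K$.

That bound is at least $4K\sigma^2/n$, while the MSE without sharing is $K\sigma^2/n$. It therefore leaves open whether the program helps. It also depends on the true mean only through the rank of its scheme, although distant values should be easier to separate than close ones.

We resolve both points when the rank is small compared with $K$. The number of schemes is too large for a union bound, so we study the structure of the minimizer. Its clusters are large, which makes the variance negligible. For a small training fraction they are also narrow, which makes the squared bias a sum of posterior variances.

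**Contributions:**

1. We prove a two-sided bound on the normalized gap (Claim 2). It replaces the earlier leading term, which is at least $4/(1-r)$, by an instance-dependent Bayes risk $B<1$ plus $O(r\ln^2(e/r))$. As a consequence, for bounded rank and a suitable split, the program beats no sharing in high dimension, uniformly over the true mean.
2. We prove lower bounds for all permutation-equivariant rules (Claim 4) and analyze the choice of split (Claims 5 and 6). We also give a fast rule that attains the optimal gap (Claim 7).

## 2 RELATED WORK

We first discuss symmetry discovery and then the sources of our techniques.

**Learning Equivariance.** The closest work is Yeh et al. (2022), whose model, program and error measure we keep. Zhou et al. (2021) and van der Linden et al. (2024) learn sharing patterns with other parameterizations. Soleymani et al. (2026) recover a bounded-index subgroup of a known finite group and match the sample complexity of learning with known symmetry. In contrast, we allow every partition of the coordinates, including cases where exact recovery is impossible.

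**Validation and Compound Decisions.** General hold-out bounds pay the logarithm of the number of candidates (see Arlot and Celisse, 2010), which here has order $K\ln K$. The quantity $B$ is the compound decision benchmark of Robbins (1951). Shrinkage estimators attain it asymptotically (Jiang and Zhang, 2009), and Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) relate it to the best permutation-invariant estimator. Those results concern estimators of the mean. We show that $B$ also governs the error of a selected partition.

**Optimal Pooling.** After a change of variables, the program is a discrete version of the disclosure problem of Rayo and Segal (2010) and of the transport problem of Kramkov and Xu (2022). Our merging and splitting inequalities are finite forms of their monotonicity conditions. To bound the number of clusters we add an exchange argument. It tracks the measure of a thickened set of subset sums, a device used by Lueker (1998) for random subset-sum problems.

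## 3 PRELIMINARIES

We observe $n$ independent vectors from $\mathcal N(\theta,\sigma^2I_K)$. Here $\theta=A_{\rm gt}\psi_{\rm gt}$ for an assignment matrix $A_{\rm gt}$ of rank $s$. A fraction $r\in(0,1)$ of the sample is used for training. Let $X$, $Y$ and $D=rX+(1-r)Y$ be the training, validation and overall sample means, and put $\tau^2=\sigma^2/n$.

**Sharing Schemes.** A scheme is a partition $P$ of $\{1,\dots,K\}$ into $|P|$ clusters. Let $\Pi_P$ average within clusters, and let $Q_P=I-\Pi_P$. We omit the subscript when the scheme is clear. Fitting $P$ to $n$ samples has error (Yeh et al., 2022, Claim 1)
$$\mathrm{MSE}(P)=\|Q_P\theta\|^2+\tau^2|P|.$$
The bi-level program selects
$$\hat P=\arg\min_PF(P),\qquad F(P)=\|\Pi_PX-Y\|^2. \tag{1}$$
The minimizer is almost surely unique, since $F(P)-F(P')$ is a nonzero polynomial in $(X,Y)$ for $P\ne P'$. Like Yeh et al., we evaluate the function $\mathrm{MSE}(\cdot)$ at the selected scheme. We normalize the gap to the true scheme as
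$$\Gamma(P)=\frac{\mathrm{MSE}(P)-s\tau^2}{K\tau^2}.$$
No sharing has $\Gamma=1-s/K$. Their main theorem (their Claim 2) asserts that, for $\alpha<e^{-K/10}$, with probability $1-\alpha$,
$$\Gamma(\hat P)\le\frac{(1-r)(s-1)}{rK}+\frac{40\ln(1/\alpha)}{(1-r)K}. \tag{2}$$
The restriction on $\alpha$ makes the right side larger than $4/(1-r)$.

**Bayes Risk.** Let $G$ be the empirical distribution of $\theta_1/\tau,\dots,\theta_K/\tau$. Draw $\vartheta\sim G$ and observe $d=\vartheta+Z$, where $Z$ is an independent standard normal. Let $m(d)$ and $V(d)$ be the posterior mean and variance of $\vartheta$, and define
$$B=\mathbb E\,V(d),\qquad B_*=\mathbb E\min\{V(d),1\}.$$
These are deterministic functions of the fixed vector $\theta/\tau$. By orthogonality,
$$1-B=\mathbb E\,(d-m(d))^2. \tag{3}$$

## 4 THE GAP OF LEARNED PARAMETER-SHARING

From now on we rescale so that $\tau=1$. Put $\beta=1/\sqrt{r(1-r)}$ and $t=\sqrt{r/(1-r)}$. There are independent standard Gaussian vectors $g,h$ with
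$$D=\theta+g,\qquad N:=X-Y=\beta h,\qquad Y=D-th.$$
Since $\Pi X-Y=\Pi N-QY$, we have
$$F(P)=\|Q_PY\|^2+\|\Pi_PN\|^2. \tag{4}$$

### 4.1 Analysis on Gaussian Data

**A Baseline Bound.** The proof of (2) applies the reverse triangle inequality to squared norms, and (2) itself can fail.

To see this, take $K=s=2$ and $\theta=(r^{-1/2},-r^{-1/2})$. By (4), the coordinates are tied when $|Y_1-Y_2|<|N_1-N_2|$. As $r\to0$, the probability of this event tends to $\mathbb P(|Z|>\sqrt2)>0.15$. On this event $K\Gamma=2/r-1$, whereas (2) with $\alpha=0.1$ allows only $1/r+O(1)$.

We therefore begin with a valid bound of the same kind.

> **Claim 1.** For all $r,\alpha\in(0,1)$, with probability at least $1-\alpha$,
> $$K\Gamma(\hat P)\le\left(\sqrt{\tfrac sr}+2\sqrt{\tfrac K{1-r}}+\sqrt{2\left(\tfrac1r+\tfrac4{1-r}\right)\ln\tfrac1\alpha}\right)^2+K-s.$$

*Proof.* Comparing $\hat P$ with the true scheme in (1) gives
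$$\|Q\theta\|\le\|\Pi X-\theta\|\le\|\Pi X-Y\|+\|Y-\theta\|\le\|\Pi_{\rm gt}(X-\theta)\|+2\|Y-\theta\|.$$
Apply Gaussian concentration to the right side and use $|\hat P|\le K$. ∎

**Finite Sample Analysis.** Our main result identifies the leading term. Define
$$\rho=\frac{rK}{s+\ln(1/\alpha)},\qquad \varepsilon=\frac1\rho+\frac{\ln\ln(\rho+16)}{\ln(\rho+16)}.$$

> **Claim 2 (main result).** For each $r_0\in(0,1)$ there is a constant $C$ with the following property. For every $K$, every $\theta$, every $r\le r_0$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
> $$B-C\varepsilon\;\le\;\Gamma(\hat P)\;\le\;\min\left\{B+Cr\ln^2\frac er,\;\frac{(1+\sqrt r)^2}{1-r}\right\}+C\varepsilon .$$

*Proof sketch.* Let $\nu_i$ be the size of the cluster containing $i$, and let $\mu_i=m(D_i)$. Up to a small error, the MSE has three parts:
$$\sum_i(1-1/\nu_i)V(D_i)\;+\;\|Q\mu\|^2\;+\;|\hat P|.$$
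Comparison with a scheme that rounds $D$ shows that $\|QD\|^2$ is at most of order $rK$, up to a remainder. This controls the second part. The next claim shows that the first part is close to $KB$ and that the third is small. Appendix B gives the full proof. ∎

> **Claim 3.** In the setting of Claim 2, let $\rho$ exceed a constant depending on $r_0$. With probability at least $1-\alpha$, at most $CK/\ln^2\rho$ coordinates lie in clusters of $\hat P$ of size at most
> $$M=\frac{\ln\rho}{200\ln\ln\rho}.$$
> In particular, $|\hat P|\le CK\varepsilon$.

*Proof.* See Appendix C. ∎

Claim 2 has three consequences when $\rho\to\infty$.

First, at every fixed split its leading term is below $4/(1-r)$, the floor of (2).

Second, if also $r\to0$, then $\Gamma(\hat P)-B\to0$ in probability, uniformly in $\theta$. For $s=o(K)$, the choice $r=\sqrt{s/K}$ meets both conditions.

Third, learning the scheme is beneficial, because
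$$B\le1-0.46/s^2 .$$
To prove this inequality, let $\phi'$ be the indicator of the points within distance one of the support of $G$, and choose an antiderivative with $|\phi|\le s$. Gaussian integration by parts gives
$$\mathbb E[(d-m(d))\phi(d)]=\mathbb E[Z\phi(d)]=\mathbb E\phi'(d)\ge\mathbb P(|Z|\le1)>0.68.$$
Now apply Cauchy–Schwarz and (3). Thus, for fixed $s$ and $r=K^{-1/2}$, the selected scheme has at most $1-0.46/s^2+o_{\mathbb P}(1)$ times the no-sharing MSE, wherever the true values lie.

**Comparison with Other Rules.** A rule maps the dataset to a partition. We call it *equivariant* if relabeling the coordinates relabels its output.

> **Claim 4.** Let $\tilde P$ be an equivariant rule, let $\kappa\in(0,1]$, and put $\bar\rho=K/(s+\ln(1/\alpha))$. For a universal constant $C$, with probability at least $1-\alpha$,
> $$\Gamma(\tilde P)\ge B_*-C\bar\rho^{-1/5},$$
> and, if $|\tilde P|\le\kappa K$,
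> $$\Gamma(\tilde P)\ge B-C\kappa\ln(e/\kappa)-C\bar\rho^{-1/5}.$$

*Proof.* See Appendix D. ∎

With a suitable split, the program is therefore first-order optimal at each $\theta$ among equivariant rules that keep $o(K)$ parameters. It is optimal among all equivariant rules when $V\le1$, for example when the true values lie in an interval of length $2\tau$.

### 4.2 Choosing the Split

The limit $B$ was obtained under the conditions $r\to0$ and $rK/s\to\infty$. Neither can be dropped.

> **Claim 5.** (a) For every fixed $r$, there are true means with $K=s^2\to\infty$ such that $B\to1$ and $\Gamma(\hat P)\to1/(1-r)$ in probability.
>
> (b) Let $s\to\infty$ through odd values, with $s=o(K)$ and $rK/s\le L$. There are true means such that $B\to0$ and $\mathbb P(\Gamma(\hat P)\ge1/(20L))\to1$.

Part (a) shows that the term $r\ln^2(e/r)$ in Claim 2 is sharp up to its logarithms. It also shows that every fixed split loses to no sharing on some instance. Nevertheless, a fixed split achieves a vanishing gap whenever any equivariant rule does.

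> **Claim 6.** For all $K,\theta,r$ and a universal constant $C$,
> $$\mathbb E\|Q_{\hat P}\theta\|^2\le C\beta^2B^{1/(256\beta^2)}K.$$
> For fixed $r$ and $s=o(K)$, the following are equivalent: (i) $\Gamma(\hat P)\to0$ in probability; (ii) some equivariant rule has $\Gamma\to0$ in probability; (iii) $B\to0$.

*Proofs.* See Appendices E and F. ∎

### 4.3 Practical Considerations

Exhaustive search in (1) is infeasible for large $K$. When $\sigma$ is known, a histogram can replace it.

Divide the line into bins $[jw,(j+1)w)$, and let $H_j$ count the $D_i$ in bin $j$. If $H_{j-1}H_{j+1}>H_j^2$, leave the coordinates of bin $j$ untied. Otherwise tie them into one cluster. Call this scheme $P_w$. Given $D$, it takes $O(K\log K)$ operations.

The test detects where the density of $d$ is locally log-convex. That is where $V>1$, so that tying a coordinate costs more than leaving it free.

> **Claim 7.** For every $\delta>0$ there is $w>0$ such that, along every sequence of true means with $s=o(K)$,
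> $$\mathbb P\big(\Gamma(P_w)\le B_*+\delta\big)\to1.$$

*Proof.* See Appendix G. ∎

Together with Claim 4, this identifies $B_*$ as the optimal first-order gap.

## 5 CONCLUSION

With a small training fraction, the normalized MSE gap of validation-selected sharing is the Bayes risk $B$ of the true values. This is optimal among equivariant rules that keep $o(K)$ parameters, and it gives a strict gain over no sharing at bounded rank. Among all equivariant rules the optimum is $B_*$.

**Limitations.** Our results concern the exact minimizer of (1) and do not cover its continuous relaxation. The remainder $\varepsilon$ decays slowly, and for bounded $\rho$ Claim 2 gives only the order of Claim 1.

The error measure of Yeh et al. treats the selected scheme as fixed, so it describes refitting on a fresh sample. The realized loss after refitting on the same data is a different quantity. When $r\to0$ and $\rho\to\infty$, Lemma 3 below shows that this refit is within $o(\sqrt K)$ of $D$, so it has no first-order gain.

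# APPENDIX

Appendix A collects standard tools and conventions. Appendices B–G prove Claims 2–7 in order.

## A Background and Conventions

We use the following facts, for $x>0$.

- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2x}$ with probability at most $e^{-x}$.
- **Bernstein's inequality.** A sum of $K$ i.i.d. variables with $\mathbb Ee^{|\zeta|/4}\le2$ is within $C(\sqrt{Kx}+x)$ of its mean, except with probability $2e^{-x}$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Suppose $\zeta\in\mathbb R^K$ has independent coordinates with $\mathbb Ee^{u\zeta_i}\le e^{Lu^2}$ for all $u$. For a fixed orthogonal projection $Q$, the variable $\|Q\zeta\|^2$ is within $CL(\sqrt{Kx}+x)$ of its mean, except with probability $2e^{-x}$.
- **Method of types** (Cover and Thomas, 2006, §11.1). For $K$ independent draws from $G$, the most likely empirical distribution is $G$ itself. There are at most $\binom{K+s}s\le(2eK/s)^s$ possibilities, so it has probability at least $(2eK/s)^{-s}$.

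In Appendices B and C, constants depend only on $r_0$, and $\rho\ge\rho_0$ for a sufficiently large constant $\rho_0$ unless we say otherwise. Put
$$x_0=\ln(100/\alpha),\qquad x=x_0+s\ln(2eK/s).$$
Then $\beta^2(s+x_0)\le CK/\rho$ and $x\le CK\rho^{-1/2}$.

Each probabilistic estimate there fails with probability at most $2e^{-x_0}=\alpha/50$. We say that a conclusion holds *typically* if it holds whenever the estimates used for it hold. Fewer than 50 estimates are used in total, so all typical conclusions hold together with probability at least $1-\alpha$.

**Transfer from a prior.** In the *prior model*, the coordinates of $\theta$ are independent draws from $G$. Consider an event that is invariant under simultaneous relabeling of $\theta$ and the data. Its probability at the fixed vector $\theta$ equals its prior probability conditional on the empirical distribution being $G$. Hence, if its prior probability is at most $2e^{-x}$, its probability at the fixed $\theta$ is at most $2e^{-x_0}$.

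## B Proof of Claim 2

Write $\mathbb E_d$ for posterior expectation given $d$, and put
$$\Lambda(d)=\ln\mathbb E_d\,e^{(\vartheta-d)^2/4}.$$
Then $\mathbb Ee^{\Lambda(d)}=\mathbb Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality, $V(d)\le\mathbb E_d(\vartheta-d)^2\le4\Lambda(d)$. The posterior at $d+u$ is the posterior at $d$ tilted by $e^{u\vartheta}$. In particular, $m'=V\ge0$.

**Lemma 1.** For all real $d,u$, with $\Lambda=\Lambda(d)$,
$$\mathbb E_{d+u}e^{(\vartheta-d)^2/8}\le e^{2\Lambda+3u^2},\qquad \mathbb E_{d+u}(\vartheta-d)^2\le16\Lambda+24u^2, \tag{5}$$
$$|m(d+u)-m(d)|\le\min\{24(1+\Lambda)|u|,\;6\sqrt\Lambda+5|u|\}, \tag{6}$$
$$\mathbb E_d\,e^{u(\vartheta-m(d))}\le e^{12(1+\Lambda)u^2}. \tag{7}$$

*Proof.* Put $y=\vartheta-d$. Then
$$\mathbb E_{d+u}e^{y^2/8}=\mathbb E_de^{y^2/8+uy}\big/\,\mathbb E_de^{uy}.$$
Since $uy\le y^2/8+2u^2$, the numerator is at most $e^{\Lambda+2u^2}$. By Jensen's inequality, the denominator is at least $e^{-2|u|\sqrt\Lambda}\ge e^{-\Lambda-u^2}$. This gives the first part of (5), and Jensen's inequality gives the second.

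It follows that
$$|m(d+u)-m(d)|\le\sqrt{16\Lambda+24u^2}+2\sqrt\Lambda\le6\sqrt\Lambda+5|u|.$$
For $|u|\ge1$, this also implies the first bound in (6). For $|u|\le1$, integrate $m'=V\le16\Lambda+24$ between $d$ and $d+u$.

Finally, the logarithm of the left side of (7) vanishes at $u=0$ and has derivative $m(d+u)-m(d)$. Integrating (6) proves (7). ∎

Write $\mu_i=m(D_i)$, $V_i=V(D_i)$, $\Lambda_i=\Lambda(D_i)$ and $\lambda_p=32\ln(e/p)$.

**Lemma 2.** Consider any equivariant rule, with projections $\Pi,Q$ and cluster sizes $\nu_i$. Typically,
$$\Big|\|Q\theta\|^2-\sum_i(1-1/\nu_i)V_i-\|Q\mu\|^2\Big|\le C\rho^{-1/5}(K+\|Q\mu\|^2), \tag{8}$$
$$\Big|\sum_iV_i-KB\Big|+\Big|\sum_i\min\{V_i,1\}-KB_*\Big|\le CK\rho^{-1/4}. \tag{9}$$
For each fixed $p\in[\rho^{-1/2},1]$, typically also
$$\sum_ia_iV_i\le4\lambda_p\sum_ia_i+CKp\quad\text{for all }a\in[0,1]^K, \tag{10}$$
$$\|Q\mu\|^2\le C\lambda_p^2\|QD\|^2+CKp. \tag{11}$$
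The lemma remains true, with universal constants, if $\rho$ is replaced by $\bar\rho$.

*Proof.* All events below are invariant under relabeling, so we work in the prior model with failure probabilities at most $2e^{-x}$. Besides $\rho\ge\rho_0$, we use only $x\le CK\rho^{-1/2}$, which also holds for $\bar\rho$. Bernstein's inequality gives (9).

*Tails.* Put $\zeta=\theta-\mu$ and $T_i=\zeta_i^2+\Lambda_i$. Since $\zeta_i=\mathbb E[g_i\mid D_i]-g_i$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{\zeta_i^2/16}\le\sqrt2$, and then $\mathbb Ee^{T_i/32}\le\sqrt2$. Hence $\mathbb Ee^{(T_i-\lambda_p)_+/32}\le1+p$. By Markov's inequality, except with probability $e^{-x}$,
$$\sum_i(T_i-\lambda_p)_+\le32(Kp+x)\le CKp.$$
As $V_i\le4T_i$, this proves (10). It also gives
$$\sum_{i:\,\Lambda_i>2\lambda_p}T_i\le CKp. \tag{12}$$
The case $p=1$ gives $\|\zeta\|^2\le CK$.

*Proof of (11).* The vector with entries $m((\Pi D)_i)$ is constant on clusters, so
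$$\|Q\mu\|^2\le\sum_i\big(m(D_i)-m((\Pi D)_i)\big)^2.$$
Use the first bound in (6) when $\Lambda_i\le2\lambda_p$. For the other coordinates, use the second bound and (12).

*Proof of (8).* We have
$$\|Q\theta\|^2=\|Q\zeta\|^2+2\langle\zeta,Q\mu\rangle+\|Q\mu\|^2.$$
Take $p=\rho^{-1/2}$, and let $\zeta^\circ_i=\zeta_i\mathbf 1\{\Lambda_i\le2\lambda_p\}$. By (12), $\|\zeta-\zeta^\circ\|\le C\sqrt K\rho^{-1/4}$.

Condition on the data, which fixes $Q$ and $\mu$. The $\zeta_i^\circ$ are then independent and centered, and (7) gives them moment generating functions at most $e^{Cu^2\ln\rho}$. Since $Q_{ii}=1-1/\nu_i$, the Hanson–Wright inequality and a Chernoff bound give
$$\Big|\|Q\zeta^\circ\|^2-\sum_{\Lambda_i\le2\lambda_p}(1-1/\nu_i)V_i\Big|\le CK\rho^{-1/4}\ln\rho,\qquad|\langle\zeta^\circ,Q\mu\rangle|\le C\sqrt{x\ln\rho}\,\|Q\mu\|.$$
The omitted $V_i$ sum to at most $CK\rho^{-1/2}$. Replacing $\zeta^\circ$ by $\zeta$ changes the squared norm by at most $2\|\zeta\|\|\zeta-\zeta^\circ\|\le CK\rho^{-1/4}$. It changes the inner product by at most $C\sqrt K\rho^{-1/4}\|Q\mu\|$. Now (8) follows from $2\sqrt K\|Q\mu\|\le K+\|Q\mu\|^2$. ∎

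**Lemma 3.** Typically, $\|h\|$ and $\sqrt{1-r}\,\|Y-\theta\|$ are at most $(1+C\rho^{-1/4})\sqrt K$, and
$$\|Q_{\hat P}Y\|\le(t+C\rho^{-1/4})\sqrt K,\qquad\|Q_{\hat P}D\|\le(2t+C\rho^{-1/4})\sqrt K.$$

*Proof.* Here $\theta$ is fixed. The first assertion is Gaussian concentration.

Let $L=\lceil\rho^{1/4}\rceil$, and round each $g_i$ to the nearest point $\tilde g_i$ of $\{j/L:j\in\mathbb Z,\ |j|\le L^2\}$. Then $|g_i-\tilde g_i|\le1/(2L)+g_i^2/(4L)$. So $\|g-\tilde g\|$ has mean at most $\sqrt K/L$. It is 1-Lipschitz in $g$, being the distance to a set.

Let $P_0$ group the coordinates by the value of $(\theta_i,\tilde g_i)$. This scheme has at most $3sL^2$ clusters and is independent of $h$. By (4) and Gaussian concentration, typically
$$\begin{aligned}\|Q_{\hat P}Y\|\le\sqrt{F(P_0)}&\le\|g-\tilde g\|+t\|h\|+\beta\|\Pi_{P_0}h\|\\&\le\sqrt K/L+t\sqrt K+\beta L\sqrt{3s}+(1+t+\beta)\sqrt{2x_0}.\end{aligned}$$
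This is at most $(t+C\rho^{-1/4})\sqrt K$. For the last bound, use $D=Y+th$. ∎

*Proof of Claim 2.* Suppose first that $\rho<\rho_0$. Claim 1 gives $\Gamma\le C(1+1/\rho)\le C'\varepsilon$, and always $\Gamma\ge-1\ge B-2$. This settles that case.

Now let $\rho\ge\rho_0$. We apply Lemmas 2 and 3 to $\hat P$. We also use the conclusion of Claim 3, which Appendix C shows to hold typically. Recall that $K\Gamma=\|Q\theta\|^2+|\hat P|-s$.

**Lower bound.** By (9), and by (10) with $p=1/\ln^2\rho$,
$$\sum_i\frac{V_i}{\nu_i}\le\frac1M\sum_iV_i+\sum_{\nu_i\le M}V_i\le\frac{CK}M+\frac{CK\ln\ln\rho}{\ln^2\rho}\le CK\varepsilon.$$
We may assume $C\rho^{-1/5}\le1$ in (8). Then (8) and (9) give $\|Q\theta\|^2\ge KB-CK\varepsilon$. Also $s\le K\varepsilon$.

**Upper bounds.** By (8), (9) and Claim 3,
$$K\Gamma\le KB+2\|Q\mu\|^2+CK\varepsilon.$$
Take $p=\max\{r,\rho^{-1/2}\}$. Lemma 3 gives $\|QD\|^2\le CKp$, so (11) gives
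$$\|Q\mu\|^2\le CKp\ln^2(e/p)\le CK\big(r\ln^2(e/r)+\varepsilon\big).$$
This proves the first upper bound. For the second, Lemma 3 gives
$$\|Q\theta\|\le\|QY\|+\|Y-\theta\|\le\left(\frac{1+\sqrt r}{\sqrt{1-r}}+C\rho^{-1/4}\right)\sqrt K.$$
Square this and add $|\hat P|\le CK\varepsilon$. ∎

## C Proof of Claim 3

Here $\theta$ is fixed. The points $z_i=(Y_i,N_i)\in\mathbb R^2$ are independent, with densities at most $1/(2\pi\beta)$. Put $q(z)=z_{(1)}^2-z_{(2)}^2$, and for $o\in\mathbb R^2$ define
$$\Phi_o(P)=\sum_{\mathcal C\in P}\frac1{|\mathcal C|}\,q\Big(\sum_{i\in\mathcal C}(z_i-o)\Big).$$
By (4), $F=\|Y\|^2-\Phi_0$. Expanding $q$ shows that $\Phi_o-\Phi_0$ does not depend on $P$. Hence $\hat P$ maximizes $\Phi_o$ for every $o$.

**Step 1: consequences of optimality.**

*Merging.* Consider two clusters of sizes $b,b'$ with means $\bar z,\bar z'$, and let $o$ be the mean of their union. They contribute $\frac{bb'}{b+b'}q(\bar z-\bar z')$, while their union would contribute zero. Therefore
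$$|\bar z_{(2)}-\bar z'_{(2)}|\le|\bar z_{(1)}-\bar z'_{(1)}|. \tag{13}$$

*Splitting.* Let $o$ be the mean of a cluster of size $b\ge2$. Making its member $i$ a singleton changes $\Phi_o$ by $\frac b{b-1}q(z_i-o)$. Therefore
$$|(QY)_i|\le|(QN)_i|. \tag{14}$$
For singletons, both sides are zero.

*Exchanging.* Suppose $J$ clusters of size $b$ have means in $o+[-\delta,\delta]^2$. Mark one member $i_j$ of each, and put $v_j=z_{i_j}-o$. For disjoint $U,U'\subseteq\{1,\dots,J\}$, let $\Delta=\sum_Uv_j-\sum_{U'}v_j$. Then
$$|\Delta_{(2)}|\le\delta\quad\Longrightarrow\quad|\Delta_{(1)}|\le4Jb\delta. \tag{15}$$

To prove this, note that the clusters indexed by $U\cup U'$ contribute at most $Jb\delta^2$ to $\Phi_o$. Regroup their members into two sets. The first contains the marked members from $U$ and the unmarked members from $U'$. The second contains the rest.

The sums of $z_i-o$ over these sets are within $Jb\delta$ of $\Delta$ and $-\Delta$, respectively, in each coordinate. If (15) failed, both sums would have $q>5(Jb\delta)^2$. Both sets would then be nonempty, and each would contribute more than $5Jb\delta^2$. This contradicts optimality.

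**Step 2: localization.** Let $R=\ln^2\rho$. Call $i$ *good* if $|Y_i-\theta_i|$, $|h_i|$ and $|(QY)_i|$ are all at most $R$. By Lemma 3, typically at most $CK/R^2$ coordinates are not good. Clusters of size at most $M$ that contain such a coordinate cover at most $CKM/R^2\le CK/\ln^2\rho$ coordinates. Call the other clusters of size at most $M$ *clean*.

Assign a clean cluster to $u\in\mathbb Z$ if its mean satisfies $\bar z_{(1)}\in[uR,(u+1)R)$. Its members then belong to the deterministic set
$$I_u=\{i:\theta_i\in[(u-2)R,(u+3)R)\}.$$
At most $5s$ of these sets are nonempty, and $\sum_u|I_u|=5K$. Those with $|I_u|<\sqrt{K/s}$ cover at most $5\sqrt{sK}\le5K/\sqrt\rho$ coordinates, so we discard them.

For each remaining $u$, put
$$k=|I_u|,\quad\ell=\ln k,\quad J=\lceil\ell^3\rceil,\quad\delta=\ell^9/k,\quad a=\beta\ell^{19}/k.$$
We have $k\ge\sqrt{\rho/r}\ge\max\{\sqrt\rho,\beta\}$. Thus $\ell$ is large, $R\le4\ell^2$, and $M\le\ell/(100\ln\ell)$.

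Cover $[uR,(u+1)R)$ by $\lceil R/\delta\rceil$ disjoint intervals of length $\delta$. For each interval and each size $b\le M$, take the clean clusters assigned to $u$ that have this size and have $\bar z_{(1)}$ in this interval. Arrange them in batches of $J$, leaving fewer than $J$ over. The leftover clusters cover at most
$$\lceil R/\delta\rceil JM^2\le Ck/\ell^2$$
coordinates. Summed over $u$, this is at most $CK/\ln^2\rho$. It remains to count the coordinates in full batches.

**Step 3: each batch is a witness.** Let
$$O=\delta\mathbb Z^2\cap\big([uR,(u+1)R+\delta]\times[-\beta R,\beta R+\delta]\big).$$
Then $|O|\le C\beta R^2/\delta^2\le k^3$. Consider a $J\times b$ array of distinct indices from $I_u$, and a point $o\in O$. For a column with entries $i_1,\dots,i_J$, put $v_j=z_{i_j}-o$ and define
$$S_0=[0,\delta]^2,\qquad S_j=S_{j-1}\cup(S_{j-1}+v_j).$$
Thus $S_J$ is the set of subset sums of the $v_j$, thickened by $S_0$. Call the array a *witness* if, for some $o\in O$:

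1. the mean of the $z_i$ in each row lies in $o+[-\delta,\delta]^2$;
2. for each column, $\operatorname{area}(S_J)\le a$.

This event depends only on the points indexed by the array.

Every full batch, written with its clusters as rows, is a witness. Indeed, by (13) its means lie in a square of side $\delta$ that contains a point $o\in O$. This gives condition 1.

For condition 2, take two points of $S_J$ on a horizontal line. They come from subset sums whose second coordinates differ by at most $\delta$. After cancelling common terms, (15) shows that the two points are within $5Jb\delta$ of each other. Also, each $v_j$ has second coordinate at most $3\beta R$ in absolute value, so $S_J$ has height at most $4\beta RJ$. Therefore
$$\operatorname{area}(S_J)\le20\beta RJ^2b\delta\le a.$$

**Step 4: witnesses are unlikely.** Fix an array and a point $o$. Call step $j$ in a column *slow* if
$$\operatorname{area}\big(S_{j-1}\cap(S_{j-1}+v_j)\big)\ge\tfrac12\operatorname{area}(S_{j-1}).$$
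Every other step multiplies the area by at least $3/2$. Since $a/\delta^2=\beta k\ell\le k^3$, a column satisfying condition 2 has at least $J-8\ell$ slow steps.

For a set $S$ of finite positive area, Fubini's theorem gives $\int\operatorname{area}(S\cap(S+v))\,dv=\operatorname{area}(S)^2$. So the values of $v_j$ that make step $j$ slow form a set of area at most $2\operatorname{area}(S_{j-1})$.

Fix which steps are slow, in at most $2^{bJ}$ ways. Reveal the points row by row, from left to right, and stop if an area exceeds $a$. The conditional probabilities are bounded as follows.

- A prescribed slow step in one of the first $b-1$ columns has probability at most $2a/(2\pi\beta)\le\ell^{19}/k\le1$.
- By condition 1, the last point of each row must fall in a given square of side $2b\delta$. This has probability at most $\ell^{20}/k^2$.

Summing over arrays, points $o$ and patterns, the expected number of witnesses for given $(u,b)$ is at most
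$$k^{bJ}\,k^3\,2^{bJ}\Big(\frac{\ell^{19}}k\Big)^{(b-1)(J-8\ell)}\Big(\frac{\ell^{20}}{k^2}\Big)^J\le k^{3+8\ell b-J}(2\ell^{20})^{bJ}\le k^{-J/2}.$$
The last step uses $3+8\ell b\le J/4$ and $(2\ell^{20})^b\le k^{1/4}$.

**Step 5: counting.** Let $W$ be the largest number of indices covered by pairwise disjoint witnesses, over all $(u,b)$. Disjoint arrays give independent events. Summing over disjoint families therefore yields
$$\mathbb Ee^W\le\prod_{u,\,b,\,\text{arrays}}\big(1+e^{bJ}\,\mathbb P(\text{witness})\big)\le\exp\Big(\sum_{u,b}e^{bJ}k^{-J/2}\Big)\le e^{5s}.$$
Here we used $e^b\le k^{1/4}$ and $Mk^{-J/4}\le1$. Thus typically $W\le5s+x_0\le CK/\rho$.

The full batches are disjoint witnesses, so they cover at most $W$ coordinates. With Step 2, this proves the first assertion. Finally, $|\hat P|\le K/M+CK/\ln^2\rho\le CK\varepsilon$. ∎

## D Proof of Claim 4

For bounded $\bar\rho$ the claim follows from $\Gamma\ge-1$. Otherwise, apply Lemma 2 with $\bar\rho$. Since $|\tilde P|=\sum_i1/\nu_i$, inequality (8) gives
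$$\mathrm{MSE}(\tilde P)\ge\sum_i\big[(1-1/\nu_i)V_i+1/\nu_i\big]-CK\bar\rho^{-1/5}.$$
Each summand is at least $\min\{V_i,1\}$. The first bound now follows from (9) and $s\le K/\bar\rho$.

If $|\tilde P|\le\kappa K$, apply (10) with $a_i=1/\nu_i$ and $p=\max\{\kappa,\bar\rho^{-1/2}\}$. It gives
$$\sum_iV_i/\nu_i\le CK\big(\kappa\ln(e/\kappa)+\bar\rho^{-1/2}\big),$$
and the second bound follows from (9). ∎

## E Proof of Claim 5

In Appendices E–G, limits of random quantities are in probability, and earlier results are applied with $\alpha=1/K$.

**Part (a).** Let $\theta$ take each value $j/\sqrt s$, for $1\le j\le s$, exactly $s$ times.

For $d\in[s^{1/4},\sqrt s-s^{1/4}]$, the quantity $m(d)-d$ is a ratio of Riemann sums for $\int ye^{-y^2/2}dy$ and $\int e^{-y^2/2}dy$. It tends to zero uniformly on this interval, whose probability tends to one. Since $\mathbb E(m(d)-d)^4\le\mathbb EZ^4=3$, identity (3) gives $B\to1$ and $\|\mu-D\|^2=o(K)$. The same argument applies at any other fixed noise level.

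Put $\xi=Y-\theta$, and let $P_0$ group the coordinates by $\lfloor\sqrt s\,Y_i\rfloor$. Then $\|Q_{P_0}Y\|^2\le K/s$. The range of the $Y_i$ is at most $\sqrt s+O_{\mathbb P}(\sqrt{\ln K})$, so $|P_0|=o(K)$.

Apply Claim 4 to the validation sample alone, whose mean has noise variance $1/(1-r)$. It gives
$$\|Q_{P_0}\theta\|^2\ge K/(1-r)-o(K).$$
The same lower bound follows for $\|Q_{P_0}\xi\|^2$. Since $\|\xi\|^2=K/(1-r)+o(K)$, we obtain $\|\Pi_{P_0}\xi\|^2=o(K)$. Also $\|\Pi_{P_0}(X-\theta)\|^2=o(K)$, because $P_0$ is independent of $X$. By (4), $F(\hat P)\le F(P_0)=o(K)$.

For $\hat P$, this means $\|QY\|^2=o(K)$ and $\|\Pi h\|^2=o(K)$. From $QD=QY+tQh$ we get $\|QD\|^2/K\to t^2$, and hence $\|Q\mu\|^2/K\to t^2$. Appendix B showed that $\sum_iV_i/\nu_i=o(K)$. Now (8), (9) and Claim 3 give
$$\Gamma(\hat P)\to1+t^2=1/(1-r).$$

**Part (b).** The assumptions force $r\to0$. Form $(s-1)/2$ pairs of coordinates, the $j$th having values $jA\pm r^{-1/2}$. The remaining coordinates form one more group, with value zero. We choose $A$ sufficiently large, depending on $K$ and $r$.

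As $A\to\infty$, the risk of the estimator $d\,\mathbf 1\{d>A/2\}$ tends to $(s-1)/K$. So we can ensure $B\le2s/K$.

Next, $F(\hat P)\le\|N\|^2$, whose law does not depend on $A$. A cluster containing $i$ and $i'$ forces $F\ge(Y_i-Y_{i'})^2/2$. So we can also ensure that, with probability tending to one, no cluster meets two groups.

On that event each pair is decided as in the two-dimensional example of Section 4.1. The tying conditions for different pairs are independent, and each eventually has probability above $0.15$. Hence, with probability tending to one, at least a tenth of the pairs are tied. Each tied pair contributes $2/r$ to $\|Q\theta\|^2$, so eventually
$$\Gamma(\hat P)\ge\frac{s-1}{10rK}-\frac sK\ge\frac1{20L}.\qquad∎$$

## F Proof of Claim 6

If $B=0$, then $\theta$ is constant and $Q\theta=0$. Assume $B>0$, and put $u=QD$. Then
$$\|Q\theta\|^2\le\sum_i\big(\theta_i-m(D_i-u_i)\big)^2. \tag{16}$$
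By (14), $|u_i|\le2\beta|(Qh)_i|$. For every even convex function $\phi$, convexity and Jensen's inequality within clusters give
$$\sum_i\phi(u_i)\le\tfrac12\sum_i\phi(4\beta h_i)+\tfrac12\sum_i\phi(4\beta(\Pi h)_i)\le\sum_i\phi(4\beta h_i).$$
Let $i$ now be an independent uniform index, so that $(\theta_i,D_i)$ has the law of $(\vartheta,d)$. Taking $\phi$ to be a fourth power or a hyperbolic cosine gives, for $A\ge0$,
$$\mathbb Eu_i^4\le C\beta^4,\qquad\mathbb P(|u_i|>A)\le2e^{-A^2/(32\beta^2)}.$$

By (5), the summand in (16) is at most $C(g_i^2+\Lambda_i+u_i^2)$. By Cauchy–Schwarz, its expectation on $\{|u_i|>A\}$ is at most $C\beta^2e^{-A^2/(64\beta^2)}$.

On $\{|u_i|\le A\}$, monotonicity of $m$ bounds the summand by $\sum_\pm(\theta_i-m(D_i\pm A))^2$. Put $\zeta=\vartheta-m(d)$. A Gaussian change of measure gives
$$\mathbb E(\vartheta-m(d\pm A))^2=\mathbb E\big[\zeta^2e^{\pm AZ-A^2/2}\big]\le(\mathbb E\zeta^4)^{1/2}e^{A^2/2}\le CB^{1/4}e^{A^2/2},$$
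where we used $\mathbb E\zeta^4\le(B\,\mathbb E\zeta^6)^{1/2}$. Choosing $A^2=\frac14\ln(1/B)$ proves the expectation bound.

This bound and Claim 3 show that (iii) implies (i). Since $\hat P$ is equivariant, (i) implies (ii). By Claim 4, (ii) implies $B_*\to0$. Finally,
$$B=\mathbb E[\min\{V,1\}\max\{V,1\}]\le C\sqrt{B_*},$$
which gives (iii). ∎

## G Proof of Claim 7

**Reduction to the bin test.** Fix $w\le1/2$. The rule is equivariant and satisfies $\|QD\|^2\le w^2K$. For every $A$, it has at most $s(2A/w+2)+\#\{i:|g_i|>A\}$ occupied bins, so this number is $o(K)$.

Call a coordinate tied or untied according to the decision for its bin. By (8), and by (11) with $p=w^2$,
$$\mathrm{MSE}(P_w)\le\sum_{i\text{ tied}}V_i+\#\{i\text{ untied}\}+CKw^2\ln^2(e/w)+o(K).$$
Fix $\eta\in(0,1)$. Call $i$ *misjudged* if it is tied with $V_i>1+\eta$, or untied with $V_i<1-\eta$. If at most $\eta K$ coordinates are misjudged, then (9) and (10) bound the first two terms by
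$$KB_*+CK\eta\ln(e/\eta)+o(K).$$
It therefore suffices to show that, for all sufficiently small $w$, at most $\eta K$ coordinates are misjudged with probability tending to one.

**Accuracy of the test.** Choose $R$ with $\sqrt2e^{-R}\le\eta/2$. By the Markov and Chebyshev inequalities, at most $\eta K/2+o(K)$ coordinates have $\Lambda_i>R$.

Let $f$ be the density of $d$, and let $\pi_j$ be the mass of bin $j$, so that $\mathbb EH_j=K\pi_j$. For every $A$, the bins with $K\pi_j<\sqrt{K/s}$ have expected total count at most
$$s(2A/w+2)\sqrt{K/s}+K\,\mathbb P(|Z|>A).$$
They therefore contain $o(K)$ coordinates.

Consider any other bin $j$ that contains a point $d$ with $\Lambda(d)\le R$. The first three derivatives of $\ln f$ at $y$ are $m(y)-y$, $V(y)-1$, and the third central posterior moment. By (5), they are bounded on $[d-1,d+1]$ in terms of $R$ alone. Hence the ratios $\pi_{j\pm1}/\pi_j$ are bounded below in terms of $R$, and Taylor expansion gives, for every such $d$,
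$$\ln\frac{\pi_{j-1}\pi_{j+1}}{\pi_j^2}=w^2(V(d)-1)+O_R(w^3).$$

The three counts have variances at most their means, and these means tend to infinity uniformly over the bins considered. So $\ln(H_{j-1}H_{j+1}/H_j^2)$ is within $w^3$ of the left side, except with probability $o(1)$ uniformly in $j$. By Cauchy–Schwarz, the bins where this fails have expected total count at most $o(1)\sum_j(\mathbb EH_j^2)^{1/2}=o(K)$, where the sum runs over the bins considered.

For $w$ small in terms of $\eta$ and $R$, no remaining coordinate is misjudged. Choosing first $\eta$ and then $w$ small in terms of $\delta$ completes the proof. ∎
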